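\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rob}{\mathrm{Rob}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Sharp Approximation Thresholds between NP and $\Sigma_3^p$ for Two-Stage Robust Problems with Few Uncertain Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goerigk, Lendl and Wulf observed that two-stage robust combinatorial problems with continuous budgeted uncertainty in a linear objective lie in NP, because convexity reduces the recourse to a short list of solutions. We determine how far this argument can be pushed.

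We consider a fixed number $r$ of nonnegative uncertain cost rows and minimize a fixed continuous nondecreasing function $g$ of the $r$ costs. Let $s\le t$ be constants, and suppose that the convex hull of $\{g>t\}$ meets $\{g\le s\}$. For binary programs and for the TSP, we prove that it is then $\Sigma_3^p$-hard to distinguish robust value at most $s$ from robust value above $t$, even if every row has budget one. Moreover, some instances of size $N$ and value at most $s$ need $2^{N^{\Omega(1)}}$ recourse solutions to reach value $t$. If the two sets do not meet, linearly many solutions always suffice.

For the maximum of $r$ costs, it follows that approximation ratio $r$ is attainable in NP, while every smaller constant ratio is $\Sigma_3^p$-hard. For the $p$-norm, the jump occurs at $r^{1-1/p}$. The main tool is a fair division theorem for an encoding of all $n$-bit strings in polynomial dimension, which rests on list decoding.
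\end{abstract}

\section{Introduction}

\subsection{Motivation}

A two-stage robust problem with binary recourse has three alternating quantifiers. Sometimes they collapse into one, and the problem can be written as a compact mixed-integer program (MIP). Goerigk, Lendl and Wulf \cite{GLW22} showed that both behaviors occur under continuous budgeted uncertainty. If only the objective is uncertain, the problem is in NP \cite[Corollary~4]{GLW22}. If an unbounded number of constraints is uncertain, it is $\Sigma_3^p$-hard \cite[Theorem~5]{GLW22}. In their conclusions, they ask when constant-factor approximation is $\Sigma_3^p$-hard as well.

Many models lie between these two cases. One may have an uncertain objective and one uncertain resource constraint, or wish to minimize the largest of $r$ uncertain workloads. The NP result can be applied to such models in a crude way, by adding up the uncertain rows and optimizing their sum. For the largest of $r$ nonnegative workloads, this loses a factor of at most $r$. One would expect a more careful formulation to do better, at least for small $r$.

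We show that no compact formulation has a better constant guarantee for general binary programs, or even for the TSP, unless $\mathrm{NP}=\Sigma_3^p$. More generally, for every continuous nondecreasing function of the $r$ rows, we identify the guarantee that convexity provides, and we prove that every better guarantee is $\Sigma_3^p$-hard.

\subsection{Background}

Adjustable robust optimization goes back to \cite{BGGN04}. Budgeted uncertainty with a separate budget in each row is the model of \cite{BS04}. In $K$-adaptability \cite{BC10}, the decision maker prepares $K$ recourse solutions and picks one of them after seeing the scenario. For a linear uncertain objective and a convex uncertainty set, a number of solutions linear in the dimension is enough for optimality \cite{HKW15,BK17}. This fact underlies the NP result above. Kurtz \cite{Kur24} extended it to all continuous objectives that are concave in the uncertain parameters. Under constraint uncertainty, exponentially many solutions can be necessary, as an example with a growing number of uncertain constraints shows \cite{HKW15}.

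The hardness results of \cite{GLW22} have since been generalized. For discrete budgeted uncertainty, there are meta-theorems which give $\Sigma_3^p$-completeness for large classes of two-stage and recoverable problems \cite{GW23,GW24,GJOW26}. Poss, Kurtz, Goerigk and Henke \cite{PKGH26} classify robust linear and integer programs by the types of their variables and uncertainty sets. These classifications concern exact solutions. In the discrete case, the TSP reduction of \cite{GLW22} separates value zero from positive values, so it excludes every finite ratio. In our continuous setting a finite ratio is available in NP, and the task is to find the best one. We are not aware of earlier work that determines it.

The closest phenomenon that we know comes from another area. Mossel and Umans \cite{MU02} showed that the VC dimension of a succinctly given set system can be approximated within a factor of $2$ in the class AM, while a factor of $2-\varepsilon$ is $\Sigma_3^p$-hard. Their proof also relies on list-decodable codes. Our construction borrows three known ideas: the simultaneous division of several measures in prescribed proportions \cite{DS61}, the sampling property of direct product encodings \cite{IJKW10}, and list decoding of Reed--Solomon codes \cite{Sud97,GS99}.

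\subsection{Contributions}

We write $[r]=\{1,\dots,r\}$ and compare vectors componentwise. An instance of a \emph{nominal problem} has a ground set $E$ and a feasible set $\X\subseteq\{0,1\}^E$, where membership in $\X$ can be tested in polynomial time. A first-stage vector $\pmb x\in\{0,1\}^E$ has the recourse set $\X(\pmb x)=\{\pmb y\in\{0,1\}^E:\pmb x+\pmb y\in\X\}$.

Throughout, the number $r$ of rows is fixed. Row $i\in[r]$ has first-stage costs $\pmb C^i$, nominal second-stage costs $\underline{\pmb c}^i$ and deviations $\pmb d^i$, all in $\Q^E_{\ge0}$, and an integer budget $\Gamma_i\ge0$. The set of scenarios is
\[
\Z=\{\pmb\zeta=(\pmb\zeta^1,\dots,\pmb\zeta^r):\ \pmb\zeta^i\in[0,1]^E,\ \|\pmb\zeta^i\|_1\le\Gamma_i\text{ for all }i\in[r]\},
\]
and the cost vector $\pmb F(\pmb x,\pmb y,\pmb\zeta)\in\R^r_{\ge0}$ has the entries
\[
F_i(\pmb x,\pmb y,\pmb\zeta)=\sum_{e\in E}C^i_ex_e+\sum_{e\in E}(\underline c^i_e+d^i_e\zeta^i_e)y_e .
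\]
For a fixed continuous nondecreasing function $g:\R^r_{\ge0}\to\R$, let
\[
\Rob_g=\min_{\pmb x\in\{0,1\}^E}\ \max_{\pmb\zeta\in\Z}\ \min_{\pmb y\in\X(\pmb x)}g(\pmb F(\pmb x,\pmb y,\pmb\zeta)),
\]
where $\min\emptyset=\infty$. The value $\Rob^K_g\ge\Rob_g$ is defined in the same way, except that $\pmb y^1,\dots,\pmb y^K\in\X(\pmb x)$ are chosen together with $\pmb x$, and the inner minimum ranges only over these. For constants $s\le t$, we study the following problem.

\begin{quote}
Problem $\Gap_g(s,t)$\\
\textbf{Instance:} A nominal instance with costs and budgets as above, such that $\Rob_g\le s$ or $\Rob_g>t$.\\
\textbf{Question:} Is $\Rob_g\le s$?
\end{quote}

We say that this problem is in NP if some language in NP contains all its Yes-instances and none of its No-instances. Its complexity is governed by the threshold
\[
\tau_g(s)=\sup\Big\{\min_{j\in[m]}g(\pmb v^j):\ m\ge1,\ \pmb v^j\in\R^r_{\ge0},\ \lambda_j>0,\ \sum_{j=1}^m\lambda_j=1,\ g\Big(\sum_{j=1}^m\lambda_j\pmb v^j\Big)\le s\Big\}.
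\]
Thus $t<\tau_g(s)$ holds exactly if $\conv\{g>t\}$ meets $\{g\le s\}$.

The lower bounds need an assumption on the nominal problem. We say that it \emph{embeds SAT} if, given a CNF formula, one can compute in polynomial time an instance $(E,\X)$, a set $E_0\subseteq E$, and a separate element of $E\setminus E_0$ for each variable, with the following property: the restrictions to these elements of the vectors in $\X$ that vanish on $E_0$ are exactly the satisfying assignments.

Binary linear programs embed SAT with $E_0=\emptyset$. So does every SSP-NP-complete problem in the sense of Gr\"une and Wulf \cite{GW23}, if $\X$ is its set of solutions, because an SSP reduction from SAT has this property by definition. Their list includes Hamilton cycles, and vertex covers or independent sets that meet a given size bound. In particular, the TSP embeds SAT: complete the graph of the Hamilton cycle instance and let $E_0$ consist of the added edges.

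\begin{theorem}\label{thm:main}
Fix $r$, a continuous nondecreasing function $g:\R^r_{\ge0}\to\R$, and real numbers $s\le t$.
\begin{enumerate}
\item[(a)] If $t\ge\tau_g(s)$, then $\Rob_g\le s$ implies $\Rob_g^K\le t$ for $K=r|E|+1$.
\item[(b)] If $t>\tau_g(s)$ and $\{g\le s\}$ is bounded, then $\Gap_g(s,t)$ is in NP.
\item[(c)] If $t<\tau_g(s)$ and the nominal problem embeds SAT, then $\Gap_g(s,t)$ is $\Sigma_3^p$-hard. Moreover, there are a constant $\gamma>0$ and instances of arbitrarily large encoding length $N$ with $\Rob_g\le s$ and $\Rob_g^K>t$ for all $K\le2^{N^\gamma}$. Both statements hold with $\Gamma_1=\dots=\Gamma_r=1$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are routine extensions of the known convexity argument. The main result is part (c), which is based on the division theorem of Section~\ref{sec:division}. Theorem~\ref{thm:main} is proved in Section~\ref{sec:rows}. For nominal problems that embed SAT, it has the following consequences, some of which are collected in Table~\ref{tab:overview}.

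\begin{itemize}
\item For every monotone norm in which the unit vectors have length one, adding up the rows gives the best constant ratio that can be attained in NP, unless $\mathrm{NP}=\Sigma_3^p$ (see Section~\ref{sec:norms}). This answers the approximation question of \cite{GLW22} for the present model.
\item For $r$ uncertain knapsack constraints, we find the exact amounts by which the capacities must be relaxed to bring the problem into NP (see Section~\ref{sec:constraints}).
\item Polynomially many recourse solutions are optimal on all instances if and only if $g$ is quasiconcave (see Section~\ref{sec:exact}). Within our class of objectives, the concavity assumption of \cite{GLW22,Kur24} can therefore be weakened to quasiconcavity and no further.
\item For binary programs, the same thresholds apply to recoverable robustness (see Section~\ref{sec:recoverable}).
\end{itemize}

\begin{table}[htbp]
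\centering
\begin{tabular}{l|cc}
problem & in NP & $\Sigma_3^p$-hard\\
\hline
maximum of $r$ costs, ratio $\rho$ & $\rho\ge r$ & $\rho<r$\\
$p$-norm of $r$ costs, ratio $\rho$ & $\rho\ge r^{1-1/p}$ & $\rho<r^{1-1/p}$\\
sum of the $j$ largest of $r$ costs, ratio $\rho$ & $\rho\ge r/j$ & $\rho<r/j$\\
$r$ knapsack constraints, relaxed by factors $\rho_i$ & $\sum_i1/\rho_i\le1$ & $\sum_i1/\rho_i>1$
\end{tabular}
\caption{Thresholds for two-stage binary programs and the two-stage TSP with nonnegative rows and continuous budgeted uncertainty. The ratio $\rho\ge1$ and the rational factors $\rho_i>1$ are constants.}
\label{tab:overview}
\end{table}

\section{Fair Division of Codewords}
\label{sec:division}

We first describe an idealized version of the reduction. Suppose that the adversary chooses, in each row, a probability distribution on the assignments $b\in\{0,1\}^n$ of the universal variables of a quantified formula. The decision maker puts a few assignments on a list and must satisfy the formula for each of them. All other assignments receive one of $m$ colors, and a unit of mass of color $j$ costs $v^j_i$ in row $i$. If the list contains the assignments of large mass, a random coloring gives color $j$ a mass of at most about $\lambda_j$ in every row. The cost is then at most about $\sum_j\lambda_j\pmb v^j$. If, however, some assignment cannot be put on the list, the adversary places all mass on it, and the cost is one of the vectors $\pmb v^j$.

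This game has exponential dimension. We replace $\{0,1\}^n$ by a set $\Omega$ of polynomial size and represent each $b$ by a subset $\Omega_b$. Two difficulties arise. The exponentially many sets $\Omega_b$ overlap, but each unlisted one must still pay the full price of a single color. In addition, the adversary may use distributions on $\Omega$ that are not mixtures of encoded assignments.

\subsection{Encoding and Plans}

Fix positive integers $r,m$ and a number $0<\eta\le1/4$ such that $1/\eta$ is an integer. We use the integer constants
\[
M=\frac{5r}{\eta},\qquad \ell=\frac{5r}{\eta},\qquad D=\frac{5rm}{\eta^2},\qquad B=5\ell M^2D^2,\qquad k=\ell B+1 .
\]
Given $n\ge1$, let $q$ be the smallest prime above $8nMD$, and let $\F$ be the field with $q$ elements. By Bertrand's postulate, $q=O(n)$. With $b\in\{0,1\}^n$ we associate the polynomial $f_b(\theta)=\sum_{\nu=1}^nb_\nu\theta^{\nu-1}$ over $\F$. Define
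\[
\Omega=\F^k\times\F^k,\qquad \Omega_b=\{(h,z)\in\Omega:z_\sigma=f_b(h_\sigma)\text{ for all }\sigma\in[k]\}.
\]
Then $|\Omega|=q^{2k}$ is polynomial in $n$, and $|\Omega_b|=q^k$. We call the elements of $[k]$ \emph{positions}, and write $h_S$ for the restriction of $h$ to $S\subseteq[k]$.

A \emph{plan} consists of the following data:
\begin{itemize}
\item a set $S$ of $\ell$ positions, a position $\sigma_0\notin S$, and a vector $u\in\F^S$;
\item a set $G\subseteq\{h\in\F^k:h_S=u\}$ with $|G|\ge(1-\eta)q^{k-\ell}$;
\item for each position $\sigma$, a set $T_\sigma\subseteq\F\times\F$ with $|T_\sigma|\le qMD$;
\item a coloring $\chi:S\times\F\to[m]$.
\end{itemize}
A plan has polynomial size, and these conditions can be checked in polynomial time. A position $\sigma$ is \emph{heavy} for $(h,z)\in\Omega$ if $(h_\sigma,z_\sigma)\in T_\sigma$, and \emph{light} otherwise. The plan defines disjoint sets $Y_0,Y_1,\dots,Y_m\subseteq G\times\F^k$ by two rules for $(h,z)\in G\times\F^k$:
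\begin{itemize}
\item If $S$ contains a light position and $\sigma$ is the smallest one, then $(h,z)\in Y_{\chi(\sigma,z_\sigma)}$.
\item If all positions in $S$ are heavy and $\sigma_0$ is light, then $(h,z)\in Y_0$.
\end{itemize}
The remaining elements lie in none of the sets. Finally, the \emph{list} of the plan is
\[
L=\{b\in\{0,1\}^n:(\theta,f_b(\theta))\in T_{\sigma_0}\text{ for more than $q/2$ elements }\theta\in\F\}.
\]
To compute it, we use the algorithm of Guruswami and Sudan.

\begin{theorem}[\cite{GS99}]\label{thm:gs}
Given a prime $q$, an integer $n\ge1$, a set $T\subseteq\F_q\times\F_q$ and an integer $A>\sqrt{n|T|}$, one can find all polynomials over $\F_q$ of degree at most $n$ whose graph contains at least $A$ points of $T$, deterministically and in time polynomial in $q$ and $n$.
\end{theorem}

The next lemma says that every plan charges every unlisted assignment.

\begin{lemma}\label{lem:sound}
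For every plan, the list $L$ has fewer than $4MD$ elements and can be computed in polynomial time. For every $b\notin L$, at least one of the numbers
\[
3|\Omega_b\cap Y_0|,\quad|\Omega_b\cap Y_1|,\quad\dots,\quad|\Omega_b\cap Y_m|
\]
is at least $(1-\eta)q^{k-\ell}$.
\end{lemma}

\begin{proof}
Suppose that $L$ contains $4MD$ distinct strings. The graphs of their polynomials each contain more than $q/2$ points of $T_{\sigma_0}$, and any two share fewer than $n$ points. Since $q>8nMD$, inclusion--exclusion gives
\[
|T_{\sigma_0}|>2qMD-8M^2D^2n>qMD,
\]
a contradiction. We also have $q/2>\sqrt{nqMD}$, so $L$ can be computed by Theorem~\ref{thm:gs} with $A=(q+1)/2$.

Let $b\notin L$. The $q^{k-\ell}$ elements $(h,z)\in\Omega_b$ with $h_S=u$ all have the same pair $(h_\sigma,z_\sigma)=(u_\sigma,f_b(u_\sigma))$ at each position $\sigma\in S$. If one of these positions is light, then the $|G|$ elements with $h\in G$ all lie in the same set $Y_j$ with $j\ge1$, and we are done. Otherwise, all positions in $S$ are heavy. Since $b\notin L$, position $\sigma_0$ is light for at least half of the $q^{k-\ell}$ elements, and at most an $\eta$-fraction of these elements has $h\notin G$. As $\eta\le1/4$, we obtain
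\[
3|\Omega_b\cap Y_0|\ge3(1/2-\eta)q^{k-\ell}\ge(1-\eta)q^{k-\ell}.\qedhere
\]
\end{proof}

\subsection{Existence of Balanced Plans}

We need a standard sampling estimate: fixing a small random set of coordinates hardly changes the mean of a bounded function. It is important that the bound does not depend on the dimension of the range.

\begin{lemma}\label{lem:sampling}
Let $J$ be a finite set, and let $\Phi$ map $\F^J$ into a Euclidean space, with $\|\Phi(h)\|_2\le M$ for all $h$. Let $\ell'\ge0$ be an integer with $B\ell'\le|J|$. Choose $h\in\F^J$ and an $\ell'$-element set $S\subseteq J$ uniformly and independently. Then
\[
\E_{S,h}\big\|\,\E[\Phi\mid h_S]-\E\Phi\,\big\|_2^2\le M^2/B .
\]
\end{lemma}

\begin{proof}
Let $S_1,\dots,S_B$ be disjoint $\ell'$-element subsets of $J$, and put $\Phi_\nu=\E[\Phi\mid h_{S_\nu}]-\E\Phi$. These random vectors are independent and have mean zero, so $\E\langle\Phi_\nu,\Phi_{\nu'}\rangle=0$ for $\nu\ne\nu'$. Conditioning on $h_{S_\nu}$ shows that $\E\langle\Phi,\Phi_\nu\rangle=\E\|\Phi_\nu\|_2^2$. Hence
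\[
0\le\E\Big\|\Phi-\sum_\nu\Phi_\nu\Big\|_2^2=\E\|\Phi\|_2^2-\sum_\nu\E\|\Phi_\nu\|_2^2 ,
\]
so the last sum is at most $M^2$. Averaging over all choices of $S_1,\dots,S_B$ proves the lemma, because each $S_\nu$ is then distributed like $S$.
\end{proof}

We regard a nonnegative function $\xi$ on a finite set as a measure and write $\xi(Y)=\sum_{\omega\in Y}\xi(\omega)$.

\begin{theorem}\label{thm:division}
Let $\lambda_1,\dots,\lambda_m\ge0$ sum to one, and let $\xi^1,\dots,\xi^r$ be arbitrary measures on $\Omega$, each of total mass at most one. Then there is a plan such that, for all $i\in[r]$ and $j\in[m]$,
\[
q^\ell\xi^i(Y_0)\le\eta\qquad\text{and}\qquad q^\ell\xi^i(Y_j)\le\lambda_j+2\eta .
\]
\end{theorem}

\begin{proof}
We choose the parts of the plan in three steps. In expectations and probabilities, $h$ is uniform in $\F^k$.

\medskip
\textbf{Step 1: The sets $T_\sigma$.} We first discard the vectors $h$ that carry too much mass. Let
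\[
G_0=\Big\{h\in\F^k:q^k\sum_{i=1}^r\xi^i(\{h\}\times\F^k)\le M\Big\}.
\]
By Markov's inequality, $\Pr[h\notin G_0]\le r/M=\eta/5$. Define measures $\mu^i_h$ on $\F^k$ by $\mu^i_h(z)=q^k\xi^i(h,z)$ if $h\in G_0$, and $\mu_h^i=0$ otherwise. Put $\mu_h=\sum_i\mu^i_h$. Then
\[
\mu_h(\F^k)\le M\ \text{ for all }h,\qquad\E\,\mu^i_h(\F^k)\le1\ \text{ for all }i.
\]
For a position $\sigma$, let $V_\sigma(h)\in\R^{\F}$ be the marginal with entries $V_\sigma(h)_\beta=\mu_h(\{z:z_\sigma=\beta\})$. It satisfies $\|V_\sigma(h)\|_2\le\|V_\sigma(h)\|_1\le M$. We set
\[
T_\sigma=\{(\theta,\beta)\in\F\times\F:\E[V_\sigma(h)_\beta\mid h_\sigma=\theta]>1/D\}.
\]
Each $\theta$ occurs in at most $MD$ of these pairs, so $|T_\sigma|\le qMD$.

\medskip
\textbf{Step 2: The choice of $S$, $\sigma_0$, $u$ and $G$.} Choose an $\ell$-element set $S\subseteq[k]$, a position $\sigma_0\notin S$ and a vector $u\in\F^S$ uniformly at random. Write $\E_u$ for the expectation over $h$ subject to $h_S=u$. Note that a vector $h$ drawn in this two-step way is uniform in $\F^k$ and independent of $(S,\sigma_0)$. Let $R_h$ be the set of all $z$ such that, for $(h,z)$, every position in $S$ is heavy and $\sigma_0$ is light. We show that each of the following conditions fails with probability at most $1/5$.
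\begin{enumerate}
\item[(i)] $\Pr[h\notin G_0\mid h_S=u]\le\eta$.
\item[(ii)] $\E_u\,\mu^i_h(\F^k)\le1+\eta$ for all $i\in[r]$.
\item[(iii)] $\E_uV_\sigma(h)_\beta\le2/D$ for all $\sigma\in S$ and all $\beta$ with $(u_\sigma,\beta)\notin T_\sigma$.
\item[(iv)] $\E_u\,\mu_h(R_h)\le\eta$.
\end{enumerate}

The left-hand side of (i) has mean at most $\eta/5$, so Markov's inequality applies.

For (ii), use Lemma~\ref{lem:sampling} with $\Phi(h)=(\mu^i_h(\F^k))_{i\in[r]}$, whose norm is at most $M$. If (ii) fails, then $\|\E_u\Phi-\E\Phi\|_2>\eta$. This has probability at most $M^2/(B\eta^2)$, which is at most $1/5$ because $D\eta\ge1$.

For (iii), draw the elements of $S$ one after another. Fix $\nu\in[\ell]$, and condition on the $\nu$-th element $\sigma$ and on $u_\sigma$. Then $S\setminus\{\sigma\}$ is a uniform $(\ell-1)$-element subset of $J=[k]\setminus\{\sigma\}$, and the other entries of $u$ are uniform. Apply Lemma~\ref{lem:sampling} to $V_\sigma$, with the coordinate $h_\sigma$ fixed to $u_\sigma$. If (iii) fails at $\sigma$, the definition of $T_\sigma$ gives
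\[
\big\|\E_uV_\sigma-\E[V_\sigma\mid h_\sigma=u_\sigma]\big\|_2>1/D .
\]
This has probability at most $M^2D^2/B=1/(5\ell)$. A union bound over $\nu$ gives $1/5$.

For (iv), fix $(h,z)$ and condition on the set $S\cup\{\sigma_0\}$. We have $z\in R_h$ only if $\sigma_0$ is the unique light position of this set. The sets $T_\sigma$ were fixed in Step~1, so this has probability at most $1/(\ell+1)$. The left-hand side of (iv) therefore has mean at most $\E\,\mu_h(\F^k)/(\ell+1)\le r/(\ell+1)\le\eta/5$, and Markov's inequality applies again.

We can thus fix $S,\sigma_0,u$ with (i)--(iv). Let $G=\{h\in G_0:h_S=u\}$. By (i), we have $|G|\ge(1-\eta)q^{k-\ell}$.

\medskip
\textbf{Step 3: The coloring.} Put $\hat\xi^i=q^\ell\xi^i$. For every $Y\subseteq G\times\F^k$, the definition of $\mu_h^i$ gives
\begin{equation}\label{eq:mass}
\hat\xi^i(Y)=\E_u\,\mu^i_h(\{z:(h,z)\in Y\}).
\end{equation}
The set $Y_0$ does not depend on the coloring, and $\hat\xi^i(Y_0)\le\eta$ follows from \eqref{eq:mass} and (iv).

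For $(\sigma,\beta)\in S\times\F$, let $Q_{\sigma,\beta}$ consist of all $(h,z)\in G\times\F^k$ for which $\sigma$ is the smallest light position in $S$ and $z_\sigma=\beta$. These sets are disjoint, and $Q_{\sigma,\beta}$ is empty if $(u_\sigma,\beta)\in T_\sigma$. So \eqref{eq:mass}, (ii) and (iii) yield
\[
\sum_{\sigma,\beta}\hat\xi^i(Q_{\sigma,\beta})\le1+\eta\qquad\text{and}\qquad\hat\xi^i(Q_{\sigma,\beta})\le2/D .
\]
Choose the colors $\chi(\sigma,\beta)$ independently, taking color $j$ with probability $\lambda_j$. The set $Y_j$ is the union of the sets $Q_{\sigma,\beta}$ of color $j$. Hence $\hat\xi^i(Y_j)$ has mean at most $\lambda_j+\eta$ and variance at most
\[
\sum_{\sigma,\beta}\hat\xi^i(Q_{\sigma,\beta})^2\le\frac{2(1+\eta)}D\le\frac4D .
\]
By Chebyshev's inequality, it exceeds $\lambda_j+2\eta$ with probability at most $4/(D\eta^2)=4/(5rm)$. There are $rm$ pairs $(i,j)$, so some coloring meets all bounds.
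\end{proof}

\section{Continuous Budgeted Uncertainty in Several Rows}
\label{sec:rows}

In this section we prove Theorem~\ref{thm:main}, beginning with the positive statements.

\subsection{Membership in NP}

We phrase the argument of \cite{HKW15,BK17,GLW22,Kur24} in terms of Helly's theorem: if finitely many convex sets in $\R^d$ have empty intersection, then so do at most $d+1$ of them.

\begin{lemma}\label{lem:helly}
Let $P\subseteq\R^r$ be a convex set that contains $\{g>t\}$ and is disjoint from $\{g\le s\}$. Then $\Rob_g\le s$ implies $\Rob^K_g\le t$ for $K=r|E|+1$. If $P$ is defined by finitely many strict linear inequalities with rational coefficients, then $\Gap_g(s,t)$ is in NP.
\end{lemma}

\begin{proof}
Let $\pmb x$ attain $\Rob_g\le s$. As $\pmb F$ is affine in $\pmb\zeta$, the sets
\[
\Z_{\pmb y}=\{\pmb\zeta\in\Z:\pmb F(\pmb x,\pmb y,\pmb\zeta)\in P\},\qquad\pmb y\in\X(\pmb x),
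\]
are convex subsets of $\R^{r|E|}$. Every scenario has a recourse of value at most $s$, so their intersection is empty. By Helly's theorem, there are $\pmb y^1,\dots,\pmb y^K\in\X(\pmb x)$ with $\Z_{\pmb y^1}\cap\dots\cap\Z_{\pmb y^K}=\emptyset$.

Conversely, any vectors $\pmb x,\pmb y^1,\dots,\pmb y^K$ with this property prove that $\Rob_g\le\Rob_g^K\le t$, because in each scenario one of the $K$ cost vectors lies outside $P$. They serve as a certificate. If $P$ is given by rational strict inequalities, emptiness of the intersection can be tested by linear programming.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Part (a) is Lemma~\ref{lem:helly} with $P=\conv\{g>t\}$.

For (b), let $H=\conv\{g\ge t\}$. If $H$ is empty, we can take $P=\emptyset$, so assume that it is not. Since $t>\tau_g(s)$, the set $H$ is disjoint from the compact set $\{g\le s\}$. Since $g$ is nondecreasing, $H+\R^r_{\ge0}=H$.

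We check that $H$ is closed. By Carath\'eodory's theorem, a limit point $\pmb v$ of $H$ is a limit of convex combinations $\sum_{j=0}^r\lambda_{j,\nu}\pmb v^{j,\nu}$ of points in $\{g\ge t\}$, as $\nu\to\infty$. All summands are nonnegative and hence bounded. Along a subsequence, $\lambda_{j,\nu}\to\lambda_j$ and $\lambda_{j,\nu}\pmb v^{j,\nu}\to\pmb w^j\ge\pmb0$. If $\lambda_j>0$, then $g(\pmb w^j/\lambda_j)\ge t$ by continuity. Therefore $\pmb v\ge\sum_{j:\lambda_j>0}\pmb w^j\in H$, which implies $\pmb v\in H$.

Each $\pmb v^0\in\{g\le s\}$ can now be strictly separated from $H$: there are $\pmb\pi$ and a rational $\pi_0$ with $\pmb\pi\pmb v^0<\pi_0<\pmb\pi\pmb v$ for all $\pmb v\in H$. As $H\subseteq\R^r_{\ge0}$, we can make $\pmb\pi$ rational by increasing its entries slightly. Finitely many of the open halfspaces $\{\pmb v:\pmb\pi\pmb v<\pi_0\}$ cover $\{g\le s\}$. The corresponding inequalities $\pmb\pi\pmb v>\pi_0$ define a set $P$ to which Lemma~\ref{lem:helly} applies.
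\end{proof}

\subsection{Hardness}

We reduce from the following problem, which is $\Sigma_3^p$-complete \cite{Sto76}. Equal block lengths can be obtained by adding unused variables.

\begin{quote}
Problem $\exists\forall\exists$-SAT\\
\textbf{Instance:} A CNF formula $\psi(a,b,c)$ in three blocks of $n$ variables each.\\
\textbf{Question:} Does $\exists a\,\forall b\,\exists c:\psi(a,b,c)$ hold?
\end{quote}

The reduction does not refer to $g$, so we state it for cost vectors.

\begin{theorem}\label{thm:reduction}
Fix a nominal problem that embeds SAT, vectors $\pmb v^1,\dots,\pmb v^m\in\Q^r_{\ge0}$, positive numbers $\lambda_1,\dots,\lambda_m$ with sum one, and $\varepsilon>0$. There are a constant $\Lambda$ and a polynomial-time algorithm that turns a formula $\psi(a,b,c)$ into a robust instance with $\Gamma_1=\dots=\Gamma_r=1$ and the following properties.
\begin{enumerate}
\item[(1)] If $\psi$ is a Yes-instance, there is an $\pmb x$ such that every $\pmb\zeta\in\Z$ admits some $\pmb y\in\X(\pmb x)$ with $\pmb F(\pmb x,\pmb y,\pmb\zeta)\le(1+\varepsilon)\sum_j\lambda_j\pmb v^j$.
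\item[(2)] There are scenarios $\pmb\zeta_b\in\Z$ for $b\in\{0,1\}^n$, and an assignment $a(\pmb x)$ for each $\pmb x$, such that the following holds. For all $\pmb x$ and all $\pmb y\in\X(\pmb x)$, there is a set $L\subseteq\{0,1\}^n$ with $|L|<\Lambda$ such that
\begin{itemize}
\item for every $b\in L$, the formula $\psi(a(\pmb x),b,\cdot)$ is satisfiable;
\item for every $b\notin L$, there is a $j\in[m]$ with $\pmb F(\pmb x,\pmb y,\pmb\zeta_b)\ge\pmb v^j$.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
By scaling all costs, we may assume that the vectors $\pmb v^j$ are integral. Choose $\eta\le1/4$ with $1/\eta$ a positive integer, so small that
\begin{equation}\label{eq:eta}
\frac{\lambda_j+5\eta}{1-\eta}\le(1+\varepsilon)\lambda_j\qquad\text{for all }j\in[m].
\end{equation}
We use Section~\ref{sec:division} with these values of $r,m,\eta$, and set $\Lambda=4MD$.

Let $W$ be a positive integer with $W\ge3v^j_i$ for all $i,j$. The set of \emph{items} is $I=[r]\times\Omega\times[W]$, and the item $(i,\omega,\nu)$ is the $\nu$-th copy of $\omega$ in row $i$. A plan assigns to each $\omega\in\Omega$ the vector of multiplicities
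\[
\pmb w(\omega)=\begin{cases}\pmb v^j&\text{if }\omega\in Y_j\text{ with }j\in[m],\\3\pmb v^1&\text{if }\omega\in Y_0,\\\pmb0&\text{otherwise.}\end{cases}
\]
A set $J\subseteq I$ \emph{fits} the plan if it contains exactly $w_i(\omega)$ copies of $\omega$ in row $i$, for all $i$ and $\omega$. A pair $(a,J)$ with $a\in\{0,1\}^n$ is \emph{admissible} if $J$ fits some plan such that $\psi(a,b,\cdot)$ is satisfiable for every $b$ on the list of that plan.

Admissibility is certified by the plan and one satisfying assignment for each member of its list. By Lemma~\ref{lem:sound}, this certificate can be checked in polynomial time. The Cook--Levin construction therefore yields, in polynomial time, a CNF formula $\varphi$ with variables for the bits of $a$, variables for the items, and auxiliary variables, whose satisfying assignments project exactly onto the admissible pairs.

Embed $\varphi$ into the nominal problem, and let $(E,\X)$ and $E_0$ be the result. Let $E_1\subseteq E$ contain the $n$ elements that represent the bits of $a$, and identify each item with the element that represents it. The sets $E_0$, $E_1$ and $I$ are disjoint. By construction, the vectors in $\X$ that vanish on $E_0$ induce exactly the admissible pairs on $E_1\cup I$. We define the costs by Table~\ref{tab:costs} and set all budgets to one.

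\begin{table}[htbp]
\centering
\begin{tabular}{l|ccc}
 & $C^i_e$ & $\underline c^i_e$ & $d^i_e$\\
\hline
$e\in E_0$ & $v^1_i$ & $v^1_i$ & $0$\\
$e\in E_1$ & $0$ & $v^1_i$ & $0$\\
$e$ is an item in row $i$ & $v^1_i$ & $0$ & $Wq^\ell/(1-\eta)$\\
all other $e$ & $v^1_i$ & $0$ & $0$
\end{tabular}
\caption{The coefficients of row $i$ in the reduction.}
\label{tab:costs}
\end{table}

\medskip
\textbf{Claim 1:} The instance has property (1).

\emph{Proof of the claim.} Let $a$ be such that $\psi(a,b,\cdot)$ is satisfiable for all $b$. Let $\pmb x$ equal $a$ on $E_1$ and zero elsewhere. Given $\pmb\zeta\in\Z$, define measures on $\Omega$ by
\[
\xi^i(\omega)=\sum_{\nu=1}^W\zeta^i_{(i,\omega,\nu)} .
\]
Each has mass at most one, so Theorem~\ref{thm:division} provides a plan. For all $i$ and $\omega$, put into $J$ those $w_i(\omega)$ copies of $\omega$ in row $i$ on which $\pmb\zeta^i$ is smallest. Their total $\pmb\zeta^i$-value is at most $w_i(\omega)\xi^i(\omega)/W$.

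By the choice of $a$, the pair $(a,J)$ is admissible. So there is a $\pmb y\in\X(\pmb x)$ that vanishes on $E_0\cup E_1$ and uses exactly the items in $J$. Only deviations contribute to its cost, and
\[
F_i(\pmb x,\pmb y,\pmb\zeta)\le\frac{q^\ell}{1-\eta}\sum_{\omega\in\Omega}w_i(\omega)\xi^i(\omega)
\le\frac{1}{1-\eta}\Big(3\eta v^1_i+\sum_{j=1}^m(\lambda_j+2\eta)v^j_i\Big)
\le(1+\varepsilon)\sum_{j=1}^m\lambda_jv^j_i
\]
by Theorem~\ref{thm:division} and \eqref{eq:eta}.

\medskip
\textbf{Claim 2:} The instance has property (2).

\emph{Proof of the claim.} In scenario $\pmb\zeta_b$, row $i$ puts the value $1/(Wq^k)$ on each item $(i,\omega,\nu)$ with $\omega\in\Omega_b$, and zero elsewhere. This uses a budget of exactly one per row. Let $a(\pmb x)$ be the restriction of $\pmb x$ to $E_1$.

Consider $\pmb x$ and $\pmb y\in\X(\pmb x)$. If $\pmb x$ uses an element outside $E_1$, or $\pmb y$ uses an element of $E_0\cup E_1$, then $\pmb F\ge\pmb v^1$ in every scenario, and we take $L=\emptyset$.

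Otherwise, $\pmb x+\pmb y$ vanishes on $E_0$ and equals $a(\pmb x)$ on $E_1$. If $J$ is the set of items used by $\pmb y$, then $(a(\pmb x),J)$ is admissible. Take a plan that witnesses this, and let $L$ be its list. Then $\psi(a(\pmb x),b,\cdot)$ is satisfiable for all $b\in L$, and $|L|<\Lambda$ by Lemma~\ref{lem:sound}. For every $b$, we have
\[
\pmb F(\pmb x,\pmb y,\pmb\zeta_b)=\frac{q^{\ell-k}}{1-\eta}\sum_{\omega\in\Omega_b}\pmb w(\omega)
=\frac{3|\Omega_b\cap Y_0|\,\pmb v^1+\sum_{j=1}^m|\Omega_b\cap Y_j|\,\pmb v^j}{(1-\eta)q^{k-\ell}} .
\]
If $b\notin L$, Lemma~\ref{lem:sound} shows that this vector is at least $\pmb v^j$ for some $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Since $t<\tau_g(s)$, there are points $\bar{\pmb v}^j\in\R^r_{\ge0}$ with $g(\bar{\pmb v}^j)>t$ and positive weights $\lambda_j$ with sum one such that $g(\sum_j\lambda_j\bar{\pmb v}^j)\le s$. By continuity, there are $\varepsilon>0$ and rational vectors $\pmb v^j$ with
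\[
\pmb0\le(1+\varepsilon)\pmb v^j\le\bar{\pmb v}^j\qquad\text{and}\qquad g(\pmb v^j)>t .
\]
Apply Theorem~\ref{thm:reduction} to these data. If $\psi$ is a Yes-instance, then property (1) and monotonicity give $\Rob_g\le s$.

Suppose that $\psi$ is a No-instance. For each $\pmb x$, there is a $b$ such that $\psi(a(\pmb x),b,\cdot)$ is unsatisfiable. This $b$ lies outside the set $L$ of every $\pmb y\in\X(\pmb x)$. By property (2), every recourse has value at least $\min_jg(\pmb v^j)>t$ in scenario $\pmb\zeta_b$. Hence $\Rob_g>t$, which proves $\Sigma_3^p$-hardness.

For the second statement, take the formula $\psi=a_1\lor\overline{a}_1$ with blocks of length $n$. The resulting instance has $\Rob_g\le s$, and its encoding length satisfies $n\le N\le n^{O(1)}$. Let $K\le2^n/\Lambda$, and consider any $\pmb x$ and $\pmb y^1,\dots,\pmb y^K\in\X(\pmb x)$. Their sets $L$ contain fewer than $2^n$ strings in total, so some $b$ lies in none of them. In scenario $\pmb\zeta_b$, all $K$ solutions have value above $t$. Thus $\Rob^K_g>t$. For a small enough constant $\gamma>0$ and all large $n$, we have $2^{N^\gamma}\le2^n/\Lambda$.
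\end{proof}

The costs in Table~\ref{tab:costs} have a constant denominator and polynomially bounded numerators, so the hardness does not come from large costs. It also does not depend on the rows being independent. The proof applies to every compact subset of $\Z$ that contains all scenarios $\pmb\zeta_b$. For example, one vector in $[0,1]^{\Omega\times[W]}$ with budget one may determine the deviations in all rows.

\section{Thresholds for Specific Problems}
\label{sec:specific}

In this section, we assume that the nominal problem embeds SAT. The positive statements do not need this assumption.

\subsection{Norms of Several Costs}
\label{sec:norms}

Let $g$ be a norm on $\R^r$ that is nondecreasing on $\R^r_{\ge0}$ and has $g(\pmb e_i)=1$ for all unit vectors $\pmb e_i$. Put
\[
\alpha(g)=\max\{\|\pmb v\|_1:\pmb v\ge\pmb0,\ g(\pmb v)\le1\}.
\]
Then $g(\pmb v)\le\|\pmb v\|_1\le\alpha(g)g(\pmb v)$ for all $\pmb v\ge\pmb0$. Replacing $g$ by the sum of the rows therefore gives an $\alpha(g)$-approximation.

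\begin{cor}\label{cor:norm}
Let $g$ be as above, and let $\rho\ge1$ be a constant.
\begin{enumerate}
\item[(a)] If $\rho\ge\alpha(g)$, then $\Gap_g(1/\rho,1)$ is in NP, and $\Rob_g^K\le\rho\,\Rob_g$ for $K=r|E|+1$.
\item[(b)] If $\rho<\alpha(g)$, then $\Gap_g(1/\rho,1)$ is $\Sigma_3^p$-hard, and there are instances of arbitrarily large length $N$ on which $\Rob^K_g\le\rho\,\Rob_g$ requires $K\ge2^{N^{\Omega(1)}}$.
\end{enumerate}
\end{cor}

\begin{proof}
We show that $\tau_g(s)=\alpha(g)s$ for $s\ge0$. If a convex combination $\pmb v=\sum_j\lambda_j\pmb v^j$ of nonnegative vectors has $g(\pmb v)\le s$, then
\[
\min_jg(\pmb v^j)\le\sum_j\lambda_j\|\pmb v^j\|_1=\|\pmb v\|_1\le\alpha(g)s .
\]
Conversely, some $\pmb v\ge\pmb0$ has $g(\pmb v)\le s$ and $\|\pmb v\|_1=\alpha(g)s$. It is a convex combination of the points $\alpha(g)s\,\pmb e_i$, which have norm $\alpha(g)s$.

Membership in NP follows from Lemma~\ref{lem:helly} with $P=\{\pmb v:\sum_iv_i>1\}$. The other statements follow from parts (a) and (c) of Theorem~\ref{thm:main}.
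\end{proof}

We have $\alpha(g)=r$ for the maximum, $\alpha(g)=r^{1-1/p}$ for the $p$-norm by H\"older's inequality, and $\alpha(g)=r/j$ for the sum of the $j$ largest entries.

Let $1\le\rho<\alpha(g)$. Any number between $\Rob_g$ and $\rho\,\Rob_g$ decides $\Gap_g(1/\rho,1)$. So no MIP that can be constructed in polynomial time always has its optimal value in this range, unless $\mathrm{NP}=\Sigma_3^p$. Even with a $\Sigma_2^p$ oracle, such a number cannot be computed in polynomial time, unless the polynomial hierarchy collapses.

The comparison between discrete and continuous uncertainty in \cite{GLW22} is reversed here. With binary vectors $\pmb\zeta^i$ and budgets one, there are only $(|E|+1)^r$ scenarios. Minimizing the maximum cost is then in NP, since a certificate can list a recourse for each scenario. Passing to the convex hull of these scenarios makes every constant ratio below $r$ hard for $\Sigma_3^p$.

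\subsection{Uncertain Knapsack Constraints}
\label{sec:constraints}

We now read the rows as constraints. An instance is \emph{feasible for the capacities} $\pmb v\in\R^r_{\ge0}$ if there is an $\pmb x$ such that every $\pmb\zeta\in\Z$ admits some $\pmb y\in\X(\pmb x)$ with $\pmb F(\pmb x,\pmb y,\pmb\zeta)\le\pmb v$.

\begin{cor}
Fix rational numbers $\rho_1,\dots,\rho_r>1$. Consider the problem of distinguishing instances that are feasible for $(1,\dots,1)$ from instances that are infeasible for $(\rho_1,\dots,\rho_r)$. It is in NP if $\sum_i1/\rho_i\le1$, and $\Sigma_3^p$-hard otherwise.
\end{cor}

\begin{proof}
This is $\Gap_g(0,1)$ for $g(\pmb v)=\max_i(v_i-1)/(\rho_i-1)$. If $\sum_i1/\rho_i\le1$, apply Lemma~\ref{lem:helly} with $P=\{\pmb v:\sum_iv_i/\rho_i>1\}$.

Otherwise, let $\kappa=\sum_i1/\rho_i>1$. The points $\pmb v^j=\kappa\rho_j\pmb e_j$ for $j\in[r]$ satisfy $g(\pmb v^j)>1$. Their convex combination with weights $1/(\kappa\rho_j)$ is $(1,\dots,1)$, where $g$ vanishes. So $\tau_g(0)>1$, and Theorem~\ref{thm:main}(c) applies.
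\end{proof}

For example, take an uncertain objective and one uncertain knapsack constraint. If the capacity may be exceeded by a factor of $1+\delta$ for a fixed rational $\delta>0$, then cost ratio $1+1/\delta$ is attainable in NP. Every smaller constant ratio is $\Sigma_3^p$-hard.

\subsection{Exact Solutions}
\label{sec:exact}

Recall that $g$ is \emph{quasiconcave} if $g(\sum_j\lambda_j\pmb v^j)\ge\min_jg(\pmb v^j)$ for all convex combinations. Products of costs are examples that need not be concave.

\begin{cor}
Let $g:\R^r_{\ge0}\to\R$ be continuous and nondecreasing. If $g$ is quasiconcave, then $\Rob_g^K=\Rob_g$ for $K=r|E|+1$. Otherwise, there is a constant $t$ for which deciding $\Rob_g\le t$ is $\Sigma_3^p$-hard, and there are instances of arbitrarily large length $N$ on which $\Rob_g^K=\Rob_g$ requires $K\ge2^{N^{\Omega(1)}}$.
\end{cor}

\begin{proof}
By definition, $g$ is quasiconcave if and only if $\tau_g(t)\le t$ for all $t$. In that case, apply Theorem~\ref{thm:main}(a) with $s=t=\Rob_g$; for $\Rob_g=\infty$ there is nothing to show. Otherwise, choose $t$ with $t<\tau_g(t)$ and apply part (c) with $s=t$.
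\end{proof}

\subsection{Recoverable Versions}
\label{sec:recoverable}

In the recoverable model, the input contains an integer $\kappa\ge0$. The first stage chooses $\pmb x\in\X$, and the recourse set is $\X(\pmb x)=\{\pmb y\in\X:\|\pmb x-\pmb y\|_1\le\kappa\}$.

\begin{cor}
For binary linear programs, Theorem~\ref{thm:main} and the preceding corollaries also hold in the recoverable model.
\end{cor}

\begin{proof}
Lemma~\ref{lem:helly} only uses that the recourse sets are finite and that feasibility can be tested in polynomial time. It remains to transfer Theorem~\ref{thm:reduction}, for which we use the blow-up idea of \cite{GLW22}.

Let $\kappa$ be the number of variables of the formula $\varphi$ in that proof, and write its clauses as linear inequalities. For each bit of $a$, add $\kappa$ new variables that must equal this bit. Two feasible vectors then have distance at most $\kappa$ if and only if they encode the same assignment $a$. Keep the deviations of Table~\ref{tab:costs} and set all other costs to zero.

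Let $a(\pmb x)$ be the assignment encoded by $\pmb x\in\X$. The item sets of the vectors in $\X(\pmb x)$ are exactly the sets $J$ for which $(a(\pmb x),J)$ is admissible. In a Yes-instance, a winning assignment $a$ is encoded by some $\pmb x\in\X$, because plans exist by Theorem~\ref{thm:division} and each of them gives an admissible pair $(a,J)$. The cost computations in Claims 1 and 2 are unchanged.
\end{proof}

\section{Conclusions}

We considered two-stage minimization with a fixed number of nonnegative rows under continuous budgeted uncertainty. For nominal problems that embed SAT, the convexity argument behind the NP result of \cite{GLW22} cannot be improved. It reaches the value $\tau_g(s)$ with linearly many recourse solutions. Guaranteeing any fixed value in $[s,\tau_g(s))$ is $\Sigma_3^p$-hard and can require $2^{N^{\Omega(1)}}$ solutions. The second statement needs no complexity assumption.

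Several questions remain. The degree of our reduction grows, and the exponent $\gamma$ shrinks, as the ratio approaches the threshold. We do not know whether this is necessary. For the maximum of $r$ costs, does ratio $r-\varepsilon$ require $2^{N^\gamma}$ solutions with $\gamma$ independent of $\varepsilon$? Our lower bounds also use the ability of the nominal problem to express SAT. It would be interesting to know whether the same thresholds govern the number of recourse solutions for shortest paths or spanning trees. Finally, we have not treated the maximization of uncertain profits, where the proof would need lower bounds on the masses of the color classes.

\end{document}
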